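# The exponential cost of counting recent events with independent bounded synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 1-2-3-many sketch of Dasgupta, Hattori and Navlakha counts $N$ stimuli with $O(N)$ low-precision synapses, but its analysis assumes that nothing is forgotten. We study the cost of counting *recent* occurrences in an endless, worst-case stream, for all memories made of independent $S$-state Markov synapses with no shared clock or feedback. The task is to decide whether a stimulus occurred more than $f$ times in the last $T$ time units, with relative tolerance $\epsilon$ in both $f$ and $T$. For fixed $S$, and $f$ at least exponential in $1/\epsilon$, the optimal number of synapses is $N\exp(\Theta(1/\epsilon))$. For exact counts, with $\epsilon=1/(f+1)$, it lies between $N\exp(\Omega(f/\log f))$ and $N\exp(O(f))$. Frequency alone, or recency alone, costs only $N\,\mathrm{poly}(1/\epsilon)$. The lower bounds allow any binary code, any readout, and a different plasticity rule with unrestricted rates at every synapse.

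## 1. Methods

**The question.** In the counting schemes analyzed by Dasgupta et al. [1], each weight moves in one direction only, so an endless stream eventually makes every stimulus look familiar. In the fly, familiarity fades [2]. Fading creates an ambiguity: a given trace may come from many old encounters or from a few recent ones. We ask how many synapses it takes to resolve this ambiguity.

**Streams and queries.** Stimuli occur in continuous time, finitely often in any bounded interval, with ties allowed. The stream is arbitrary but fixed in advance. At query time, let $n(t)$ count the occurrences of the queried stimulus whose age is at most $t$. Fix an integer $f\ge0$, a window $T>0$ and a tolerance $0<\epsilon\le1/2$. The required answer is

- *often*, if $n(T)>(1+\epsilon)f$;
- *rarely*, if $n((1+\epsilon)T)\le f$.

In all other cases either answer is accepted. When $\epsilon f<1$, the task separates the counts $f$ and $f+1$. We are promised that at most $N$ distinct stimuli occurred in the last $(1+\epsilon)T$ time units. Repetitions and the earlier past are unrestricted.

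**Synaptic memories.** We use the finite-state description of a synapse that is standard in the theory of memory lifetimes [3–5].

**Definition 1** *A synaptic memory has $m$ synapses with $S\ge2$ states each, and assigns every stimulus a tag in $\{0,1\}^m$. Synapse $j$ has an initial distribution, a stochastic matrix $A_j$ and a Markov generator $Q_j$. It takes one step of $A_j$ whenever a stimulus whose tag contains $j$ occurs, and evolves under $Q_j$ otherwise.*

*The tags and parameters may be random, independently of the stream. Given these and the stream, the synapses evolve independently. The answer is any function of the current states, the query, the tags, the parameters and the current time.*

Let $m^*$ be the least $m$ for which some synaptic memory answers each query correctly with probability at least $2/3$. The memory may be designed for the given $N,f,T,\epsilon$. By rescaling time, $m^*$ does not depend on $T$.

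**Conventions.** The letter $C$ denotes absolute constants and $C_S$ denotes constants depending only on $S$. Both may change from line to line. Distributions are row vectors, and $\|\cdot\|$ is the largest absolute row sum of a real or complex matrix.

## 2. Note 1: Two counting schemes that forget

Both schemes keep the architecture of [1].

(a) Each stimulus has a sparse random tag $Z\in\{0,1\}^m$, with $k$ ones in expectation.

(b) The synapses draw their parameters i.i.d., independently of the tags. Each starts in the equilibrium of its idle dynamics and follows one of two rules.

- **Recovering sketch** (two states, rested and depressed):
  - On activation, a rested synapse stays rested with probability $\alpha_j$ and is otherwise depressed.
  - A depressed synapse recovers at rate $1/T$.
- **Ring sketch** (states are the integers modulo $S$):
  - On activation, the synapse takes a Poisson number of steps around the ring, with its own mean and direction.
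  - It also steps spontaneously, with its own rate and direction, and resets to $0$ at rate $1/T$.

(c) Synapse $j$ has a real weight $w_j$ determined by its parameters and its state. The response to a query with tag $Z$ is $\langle w,Z\rangle/k$. The answer is *often* if the response falls below a threshold.

The recovering sketch is a stochastic binary version of the 1-2-3-many sketch, with recovery and a spread of learning rates. Section 4.1 specifies the parameter distributions and weights.

## 3. Note 2: Theoretical analysis

### 3.1 What the two schemes achieve

We use the same separation condition on tags as [1].

**Assumption 1** *The $m$ tag coordinates, each viewed as a function of the stimulus, are i.i.d. For distinct stimuli with tags $Z,Z'$, we have $\Pr(Z_j=1)=k/m$ and $\Pr(Z'_j=1\mid Z_j=1)\le\xi$.*

Independent tags give $\xi=k/m$.

**Theorem 2** *Let $0<\delta<1$ and suppose Assumption 1 holds. Each query is answered correctly with probability at least $1-\delta$ by*

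*(a) the recovering sketch, if $\xi\le\epsilon/(100N)$ and $k\ge C^f\epsilon^{-C}\ln(2/\delta)$;*

*(b) the ring sketch, if $f\ge1$, $\xi\le1/(10N)$ and*
$$k\ge C(S/\epsilon)^4\exp\!\Big(\frac{C}{S\epsilon}\Big)\ln\frac2\delta .$$

Neither bound depends on the length of the stream. By part (a), a fixed number of count categories can be maintained indefinitely with $N\,\mathrm{poly}(1/\epsilon)$ binary synapses. Both bounds become exponential when counts and times must both be resolved finely.

### 3.2 A lower bound for every synaptic memory

Our main result is that this exponential cost cannot be avoided. It does not need Assumption 1.

**Theorem 3** *Let $S\ge2$, $N\ge1$, $f\ge2$ and $R=\min(f,1/\epsilon)$.*

*(a) If $f\ge C_Se^{1/\epsilon}$, then*
$$m^*\ge\frac N6\exp\!\Big(\frac1{S^C\epsilon}\Big).$$

*(b) For every $f\ge2$,*
$$m^*\ge\frac N6\exp\!\Big(\frac{R}{S^C\ln R}\Big).$$

Combining this with Theorem 2, for independent tags, gives the following.

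**Corollary 4** *Fix $S$.*

*(a) As $\epsilon\to0$, uniformly over $N$ and $f\ge C_Se^{1/\epsilon}$, we have $m^*=N\exp(\Theta(1/\epsilon))$.*

*(b) As $f\to\infty$ with $\epsilon=1/(f+1)$, we have $N\exp(\Omega(f/\ln f))\le m^*\le N\exp(O(f))$.*

Part (a) says that the finest tolerance attainable at all count thresholds is $\Theta(1/\log(m/N))$. Enlarging the population therefore improves the Weber fraction only logarithmically.

Part (b) concerns a window whose edge is located to within roughly one average gap between occurrences. Exact counting in such a window cannot go beyond $O(\log(m/N)\log\log(m/N))$. Within this model, that is a reason to expect a few exact categories followed by "many", even in a very large circuit.

### 3.3 Frequency alone, recency alone, and clocks

The obstacle appears only when autonomous synapses must handle both quantities.

**Proposition 5** *With independent tags and binary synapses, success probability $2/3$ is attainable with*

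*(a) $m=O(N/\epsilon^3)$, if $f\ge1$ and $T=\infty$, so that all occurrences since the start are counted;*

*(b) $m=O(N/\epsilon^3)$, if $f=0$, so that only the latest occurrence matters;*

*(c) $m=O(N/\epsilon^4)$, for any $f\ge1$ and $T$, if a shared clock may reset synapses at prescribed times.*

### 3.4 Bounded precision

A synapse with $b$ bits has $S=2^b$ states. For large $f$, Theorems 2 and 3 show that the precision needed to get by with $\mathrm{poly}(1/\epsilon)$ synapses per stimulus is $b=\Theta(\log(1/\epsilon))$. A constant number of extra bits in each synapse thus does about as much for resolution as squaring the number of synapses per stimulus.

Two gaps remain. We do not determine the correct power of $S$, or whether the factor $\ln R$ in Theorem 3(b) is needed. The lower bounds also concern worst-case streams. In particular, the factor $N$ comes from distractors that are repeated very often.

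### 3.5 Relation to earlier work

The theory of bounded synapses has mainly studied how long the trace of a single event remains detectable [3–6]. Estimating the age of a trace is considered in [7], and filters that forget appear in [8, 9]. Algorithms with access to time can count over sliding windows using space polynomial in $1/\epsilon$ [10]. We know of no earlier exponential lower bound for recent counts that covers arbitrary finite-state synapses.

Our upper bounds build on probabilistic counting [11] and on the representation of history by a Laplace transform [12]. The exponential ill-conditioning of Laplace inversion, and its analysis by the Mellin transform, are classical [13]. They do not imply Theorem 3, because a synapse can depend nonlinearly on its history. This nonlinearity is useful: Theorem 2(a) resolves time finely with just one decay rate.

For the lower bound we construct two histories that no $S$-state chain can distinguish well. The contour shift in the proof follows the analysis of the trapezoidal rule [14] and is related to exponentially accurate averaging [15]. Dynamical decoupling also produces schedules whose effects agree to high order [16, 17], with errors that depend on the norms of the generators. We need an estimate that holds uniformly over all rates, and Lemma 8 provides it.

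## 4. Note 3: Proof details

### 4.1 Proofs of Theorem 2 and Proposition 5

Take $T=1$. For a synapse in the query's tag, let $\nu(t)$ count its activations of age at most $t$. Then $\nu\ge n$. With conditional probability at least $1-N\xi$, the synapse is *pristine*, meaning that $\nu=n$ on $[0,1+\epsilon]$.

In each scheme we will have $|w_j|\le\Lambda$ for some $\Lambda\ge1$, and $\mathbb E[w_j\mid\text{tags}]=\Psi(\nu)$ for a functional $\Psi$. The response is then a sum of i.i.d. terms bounded by $\Lambda/k$. Its mean is $\mathbb E[\Psi(\nu)\mid Z_j=1]$ and its variance is at most $\Lambda^2/k$. By Bernstein's inequality, it is within $h\le1$ of its mean with probability $1-\delta$ once
$$k\ge C(\Lambda/h)^2\ln(2/\delta).\tag{1}$$

**The recovering sketch.** View recovery as a reset at rate $1$. Conditioning on the last reset shows that a synapse with parameter $\alpha$ is rested with probability $\int_0^\infty e^{-t}\alpha^{\nu(t)}dt$.

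Let $J=5f+\lceil\log_2(100/\epsilon)\rceil$, and take the nodes $\alpha^{(l)}=l/(22J)$ for $0\le l\le J$. Let $c_l$ be the sum of the coefficients of degree at most $f$ in the $l$th Lagrange basis polynomial. In the variable $22\alpha$, that polynomial has absolute coefficient sum at most $(2J)^J/(l!(J-l)!)$. Hence
$$\Lambda:=\sum_l|c_l|\le(4e)^J22^f\le11^J22^f.$$
The sum $\sum_lc_l(\alpha^{(l)})^i$ equals $\mathbf 1[i\le f]$ for $0\le i\le J$. For $i>J$, its absolute value is at most $\Lambda22^{-J}\le\epsilon/100$.

Each synapse picks $l$ with probability $|c_l|/\Lambda$. Its weight is $\Lambda\,\mathrm{sign}(c_l)$ when rested and $0$ otherwise. Then $\Psi(\nu)$ is within $\epsilon/100$ of $1-e^{-t_*}$, where $t_*\in[0,\infty]$ is the age of the $(f+1)$st most recent activation.

In the *often* case $t_*\le1$. In the *rarely* case $t_*\ge1+\epsilon$ at every pristine synapse. The bounds on the two mean responses are therefore separated by at least
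$$e^{-1}-e^{-1-\epsilon}-3\epsilon/100\ge\epsilon/4.$$
Part (a) follows from (1).

**The ring sketch.** Put $\omega=e^{2\pi i/S}$. The numbers $1-\omega^{\pm1}$ lie on the two rays of argument $\mp(\pi/2-\pi/S)$. So for any $\zeta,\zeta'$ on these rays, the step rate, Poisson mean and directions can be chosen to give
$$\mathbb E\,\omega^{\text{state}}=\int_0^\infty e^{-t}\,e^{-\zeta t}\,e^{-\zeta'\nu(t)/f}\,dt.\tag{2}$$

For real $y$ and $t\ge0$, integrate along the ray whose argument has the sign of $y$:
$$(1+t)^{-1-iy}=\frac1{\Gamma(1+iy)}\int e^{-\zeta t}\,e^{-\zeta}\zeta^{iy}\,d\zeta .$$
Since $|\Gamma(1+iy)|\ge e^{-\pi|y|/2}$, this is a mixture of the functions $e^{-\zeta t}$ against a complex measure of total variation at most $Se^{\pi|y|/S}$.

Let $F$ be the Fejér probability density with frequencies in $[-\Omega,\Omega]$. Its mass outside $[-h,h]$ is at most $C/(\Omega h)$. Put $v=\ln(1+t)$, $v_0=\ln(2+\epsilon/2)$ and $G(v)=e^v\mathbf 1[-1\le v\le v_0]$. Define
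$$g_1(t)\propto e^{-v}F(v-v_0),\qquad g_2(t)=e^{-v}(G*F)(v),$$
with $g_1$ normalized so that $e^{-t}g_1(t)$ is a probability density on $[0,\infty)$.

Take $\Omega=C/\epsilon$ with $C$ large. The normalizing factor is then bounded, and this density puts mass at least $0.95$ on $[1,1+\epsilon]$. Also $0\le g_2\le3$, with $g_2\ge0.95$ on $[0,1]$ and $g_2\le0.05$ on $[1+\epsilon,\infty)$.

By Fourier inversion in $v$, we have $g_i(t)=\int e^{-\zeta t}d\mu_i(\zeta)$ for complex measures on the rays with total variation at most $CS\Omega e^{\pi\Omega/S}$. Let $\Lambda$ be the product of the two total variations. Draw $(\zeta,\zeta')$ from $|\mu_1|\otimes|\mu_2|/\Lambda$. Set $w_j=\mathrm{Re}(\Lambda\chi\,\omega^{\text{state}})$, where $\chi$ is the phase of $\mu_1\otimes\mu_2$ at the sampled point. By (2),
$$\Psi(\nu)=\int_0^\infty e^{-t}g_1(t)\,g_2(\nu(t)/f)\,dt\ge0.$$
The mean response is at most $0.2$ in the *often* case and at least $0.8$ in the *rarely* case. Part (b) follows from (1). $\square$

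**Proposition 5.** Choose $\xi=k/m\le\epsilon/(100N)$.

For (a), use $\alpha=e^{-1/f}$ and no recovery, so that a synapse is rested with probability $e^{-\nu(\infty)/f}$. For (b), use $\alpha=0$ and recovery rate $1$, so that it is depressed with probability $e^{-t_*}$. In both cases the means are separated by $\Omega(\epsilon)$, and $k=O(\epsilon^{-2})$ suffices.

For (c), keep $O(1/\epsilon)$ copies of scheme (a), and reset one of them every $\epsilon T$ time units in rotation. Read a copy whose last reset has age in $(T,(1+\epsilon)T]$. $\square$

### 4.2 Markov chains in complex time

We use two published facts about an $S\times S$ generator $Q$.

- **The Dmitriev–Dynkin bound [18].** Every eigenvalue $\lambda$ satisfies
$$-\mathrm{Re}\,\lambda\ge|\lambda|\sin(\pi/S)\ge2|\lambda|/S.\tag{3}$$
- **The matrix-forest theorem [19].** Every entry of $\mathrm{adj}(\zeta I-Q)$ is a polynomial in $\zeta$ with nonnegative coefficients.

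The first lemma is a coarse form of Karpelevich's description of stochastic spectra [20].

**Lemma 6 (Eigenvalues near the unit circle)** *For every eigenvalue $z$ of an $S\times S$ stochastic matrix $A$, there is an integer $1\le q\le S$ with $|z^q-1|\le16S^3(1-|z|)$.*

PROOF: Write $z=(1-h)e^{i\theta}$. We may assume $h\le1/(8S^3)$, since otherwise $q=1$ works. Scale an eigenvector $v$ so that an entry of largest modulus equals $1$.

Each $z^j$ is a convex combination of the entries of $v$. Thus for $0\le j\le S$, some entry has $\mathrm{Re}(e^{-ij\theta}v_l)\ge1-Sh$, and so lies within $\sqrt{2Sh}$ of $e^{ij\theta}$. Two values of $j$ share an entry. Their difference $q$ satisfies
$$|z^q-1|\le2\sqrt{2Sh}+Sh\le2/S.$$
Now $\lambda=z^q-1$ is an eigenvalue of the generator $A^q-I$. By (3),
$$2Sh\ge1-|z|^{2q}=-2\,\mathrm{Re}\,\lambda-|\lambda|^2\ge2|\lambda|/S.$$
Hence $|\lambda|\le S^2h$. $\square$

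**Lemma 7 (Functions of a generator)** *Let $Q$ be a generator and $0<r\le1/2$. Let $U$ be the union of the discs $|\zeta-\lambda|\le r|\lambda|$ over its nonzero eigenvalues. If $g$ is entire and $g(0)=0$, then $\|g(Q)\|\le S(3/r)^S\max_U|g|$.*

PROOF: For $x>0$, the rows of $\mathrm{adj}(xI-Q)$ sum to $\det(xI-Q)/x$. By the matrix-forest theorem, on $\partial U$ we have
$$\|(\zeta I-Q)^{-1}\|\le\frac1{|\zeta|}\prod_\lambda\frac{|\zeta|+|\lambda|}{|\zeta-\lambda|}\le\frac{(1+2/r)^S}{|\zeta|}.$$
The eigenvalue $0$ is semisimple, because $e^{tQ}$ is bounded, so it contributes nothing to $g(Q)$. Apply Cauchy's formula on $\partial U$, noting that $\oint|d\zeta|/(2\pi|\zeta|)\le Sr/(1-r)\le S$. $\square$

The next lemma says that rotating time by a small angle costs only the square of that angle. Moreover, the cost is summable over all time scales, whatever the rates are.

**Lemma 8 (Complex time)** *Let $Q$ be a generator and $P(w)=\exp(e^wQ)$. There are numbers $d_l\ge0$, $l\in\mathbb Z$, with $\sum_ld_l\le S^C$, such that for $u\in[l,l+1)$ and $|v|\le S^{-C}$,*
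$$\|P'(u+iv)\|\le d_l,\qquad\|P(u+iv)\|\le1+d_lv^2 .$$

PROOF: Apply Lemma 7 to $g(\zeta)=e^w\zeta\exp(e^w\zeta)$, with $r=1/(4S)$ and $|v|\le1/(4S)$. On the disc around $\lambda$, (3) gives $\mathrm{Re}(e^{iv}\zeta)\le-|\lambda|/S$. Since $xe^{-x/S}\le\min(x,2S^2/x)$, we get
$$\|P'(u+iv)\|\le S^{CS}\sum_{\lambda\ne0}\exp\big(-\big|u+\ln|\lambda|\big|\big).\tag{4}$$
On the real axis $\|P\|=1$, so (4) gives $\|P\|\le S^{CS}$ throughout this strip. By the three-lines theorem, $\|P\|\le2$ for $|v|\le3\eta$, where $\eta=S^{-C}$.

Let $\kappa_l$ be the supremum of $\|P'\|$ over $|u-l|\le2$, $|v|\le2\eta$. Cauchy's estimate gives $\kappa_l\le2/\eta$. Each eigenvalue's term in (4), including the prefactor, exceeds $1$ on only $O(S\ln S)$ unit intervals, and decays geometrically outside them. Hence $\sum_l\kappa_l\le S^C$.

Fix $u\in[l,l+1)$ and an entry $\phi$ of $P$. Write $\kappa=\kappa_l$, which we may assume is positive. Within distance $\eta$ of $u$ we have $|\phi''|\le\kappa/\eta$. Since $\phi\ge0$ on the real axis, Taylor's theorem at $u-\eta\phi'(u)/\kappa$ gives
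$$\phi'(u)^2\le2\kappa\phi(u)/\eta.$$
(This is the usual argument for Glaeser's inequality.) Thus for $|v|\le\eta$,
$$|\phi(u+iv)|\le\sqrt{\phi(u)^2+v^2\phi'(u)^2}+\frac{\kappa v^2}{2\eta}\le\phi(u)+\frac{2\kappa v^2}\eta .$$
Sum over a row and set $d_l=2S\kappa_l/\eta$. $\square$

A long burst of activations also behaves like a continuous-time chain.

**Lemma 9 (Bursts)** *Let $A$ be stochastic, $K=S!$ and $B=A^K-I$. For integers $n\ge1$, we have $\|A^{Kn}-e^{nB}\|\le C_S/n$.*

PROOF: By Lemma 6, the eigenvalues of $B$ satisfy $2r|\lambda|\le1-|1+\lambda|$, where $r=1/(32KS^3)$. On the disc $|\zeta-\lambda|\le r|\lambda|$, both $|1+\zeta|$ and $|e^\zeta|$ are therefore at most $e^{-r|\lambda|}$. Consequently
$$|(1+\zeta)^n-e^{n\zeta}|\le Cn|\lambda|^2e^{-nr|\lambda|}\le C_S/n.$$
Apply Lemma 7. $\square$

### 4.3 Two histories that no synapse can separate

Our histories consist of blocks, each a burst followed by a pause. A periodic pattern in the pauses is switched on and off slowly, and the two histories differ in the phase of this pattern. Its period is a prime $p$ with $S<p\le2S$, which is too long for the chain to track. Put $\gamma=1/(10S^3)$.

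**Lemma 10 (Loss of phase)** *Let $L\ge Y\ge p$, with $L$ an integer. Let $H(s)$ be an $S\times S$ matrix function, analytic on $|\mathrm{Re}\,s|\le p$, $|\mathrm{Im}\,s|\le Y$. Suppose that $E$, $H'$ and $H(0)$ are stochastic matrices, and that on this rectangle*

*(i) $\|H(s)\|\le e^{\gamma Y}$;*

*(ii) $\|H(s+p)E^p-E^pH(s)\|\le e^{-Y}$ when $\mathrm{Re}\,s=-1/2$;*

*(iii) $\|H(1)E-EH'\|\le e^{-Y}$.*

*Then $\|E^L(H(0)-H')E^L\|\le S^{CS}\exp(-Y/S^C)$.*

PROOF: Call a matrix *negligible* if it obeys a bound of this form.

*Splitting the spectrum.* Around each root of unity $e^{i\theta}$ of order at most $S$, draw a circle $\Gamma_\theta$, using a common radius in $[\gamma/2,\gamma]$. There are at most $S^2$ circles, and their discs are disjoint. By pigeonhole, we can choose the radius so that every eigenvalue of $E$ is at distance at least $\gamma/(8S)$ from every circle.

By Cramer's rule, $\|(\zeta I-E)^{-1}\|\le S^{CS}$ whenever $|\zeta|\le2$ and $\zeta$ is at distance at least $S^{-C}$ from the spectrum. Using the principal branch, define
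$$W_\theta(s)=\frac1{2\pi i}\oint_{\Gamma_\theta}(\zeta e^{-i\theta})^s(\zeta I-E)^{-1}d\zeta,\qquad\Pi_\theta=W_\theta(0).$$
Then
$$EW_\theta(s)=W_\theta(s)E=e^{i\theta}W_\theta(s+1),\qquad\|W_\theta(s)\|\le S^{CS}e^{2\gamma|s|}.$$

By Lemma 6, the eigenvalues outside the discs have modulus at most $1-S^{-C}$. Integrating $\zeta^L(\zeta I-E)^{-1}$ around these eigenvalues, at a smaller distance of the form $S^{-C}$, shows that $E^L(I-\sum_\theta\Pi_\theta)$ is negligible. It therefore suffices to show that each $\Pi_\theta(H(0)-H')\Pi_{\theta'}$ is negligible.

*An almost periodic function.* Put $\Phi(s)=W_\theta(-s)H(s)W_{\theta'}(s)$. By (i), $\|\Phi\|\le S^{CS}e^{5\gamma Y}$. Also $\Phi(0)=\Pi_\theta H(0)\Pi_{\theta'}$. By (ii) and (iii),
$$\Phi(s+p)\approx e^{ip(\theta-\theta')}\Phi(s)\quad(\mathrm{Re}\,s=-\tfrac12),\qquad\Phi(1)\approx e^{i(\theta-\theta')}\Pi_\theta H'\Pi_{\theta'},\tag{5}$$
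with errors at most $S^{CS}e^{-Y/2}$. We integrate around the rectangle $-1/2\le\mathrm{Re}\,s\le p-1/2$, $|\mathrm{Im}\,s|\le Y$.

*Distinct roots.* Here $(\theta'-\theta)/2\pi$ is a noninteger rational whose denominator is at most $S^2$ and coprime to $p$. Let $\beta\in(0,2\pi/p)$ be congruent to $\theta'-\theta$ modulo $2\pi/p$. Both $\beta$ and $2\pi/p-\beta$ are at least $\pi/S^3$. Define
$$\psi_\beta(s)=\frac{e^{i\beta s}}{e^{2\pi is/p}-1}.$$

For $s_0\in\{0,1\}$, the integral of $\Phi(s)\psi_\beta(s-s_0)$ equals $p\,\Phi(s_0)$. On the vertical sides the kernel is $O(p)$, and their contributions cancel up to a negligible error by (5). On the horizontal sides the kernel is $O(e^{-\pi Y/S^3})$, which outweighs $e^{5\gamma Y}$. Thus $\Phi(0)$ and $\Phi(1)$ are both negligible.

*Equal roots.* Use the kernel $\psi_0(s)-\psi_0(s-1)$. It has period $p$ and is $O(e^{-2\pi Y/p})$ on both horizontal sides. The same argument shows that $\Phi(0)-\Phi(1)$ is negligible.

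In either case, (5) completes the proof. $\square$

**Lemma 11 (Indistinguishable histories)** *Let $f\ge2$. There are two histories of one stimulus, with the same duration and the same total number of occurrences, that require opposite answers and have the following property. For every $S$-state synapse, the two final distributions are within total variation distance*
$$\Delta=2\exp\big(-R/(S^C\ln R)\big).$$
*If $f\ge C_Se^{1/\epsilon}$, we may instead take $\Delta=2\exp(-1/(S^C\epsilon))$.*

PROOF: We use Construction I for the second bound and Construction II for the first. Recall that $K=S!$. A block at position $u$ with pattern bit $b\in\{0,1\}$ is specified as follows.

| | Construction I | Construction II |
|---|---|---|
| scale $D$ | $\lfloor1/(100\epsilon)\rfloor$ | $\lfloor R/(200\ln R)\rfloor$ |
| length $L$ | $D^2$ | $\lceil3D\ln D\rceil$ |
| envelope $a(u)$ | $\mathrm{sech}(u/D)$ | $\exp(1-\cosh(u/D))$ |
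| burst size | $K\lceil X(1/D+a(u))\rceil$, with $X=f/(20KD)$ | $n_0=\lfloor f/(4L+1)\rfloor$ |
| pause $y_b(u)$ | $1/D+(1+b)a(u)$ | $1+b\,a(u)$ |

We may assume that $D$ exceeds any fixed power of $S$. Otherwise a suitable constant makes $\Delta\ge1$, and one large burst at age $0$ or at age $3T$ gives the required pair. In Construction I, the hypothesis on $f$ ensures $X\ge D$.

A *baseline* block has $a$ replaced by $0$. Let $b_j=1$ if $j\equiv0$ or $1\pmod p$, and $b_j=0$ otherwise. The first history has $L$ baseline blocks, then the blocks $(u,b)=(j,b_j)$ for $-L\le j\le L$, and then $L$ more baseline blocks. The second history uses $b_{j+1}$ in place of $b_j$. Their bursts are identical. Their durations agree because $a$ is even and $b_{j+1}=b_{-j}$.

*The answers differ.* In both constructions there are at most $f$ occurrences in total, and the duration is at most $1/(5\epsilon)$. The bursts at positions $1$ and $2$ each contain more than $\epsilon f$ occurrences.

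The pause between these two bursts differs by $a(1)\ge2/3$ between the histories. So one of the two bursts has final ages that differ by at least $1/3$. Let $\tau$ be its smaller age, and note that $\epsilon\tau<1/3$. Add occurrences at the query instant, equally in both histories, so that exactly $f$ occurrences follow this burst. Rescale time so that $\tau=T$. One history now has $n(T)>(1+\epsilon)f$, and the other has $n((1+\epsilon)T)\le f$.

The added occurrences cannot increase total variation distance, and the rescaling can be absorbed into $Q$. We ignore both from now on.

*Block matrices.* Fix a synapse $(A,Q)$ and put $B=A^K-I$. For the two constructions, respectively, define
$$M_b(u)=e^{X(1/D+a(u))B}\,e^{y_b(u)Q},\qquad M_b(u)=A^{n_0}e^{y_b(u)Q}.$$
The second is the exact transition matrix of a block. By Lemmas 8 and 9, the first differs from the exact matrix by at most $C_SD/X$. Over all blocks, this error is at most $C_SD^4/f\le e^{-D}$, provided the constant in the hypothesis on $f$ is large enough.

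Let $E$ be the corresponding baseline matrix. With products taken in increasing order of $j$, put
$$H(s)=\prod_{j=-L}^LM_{b_j}(j-s),\qquad H'=\prod_{j=-L}^LM_{b_{j+1}}(j).$$
Up to the error just noted, the two histories act by $E^LH(0)E^L$ and $E^LH'E^L$. We verify the hypotheses of Lemma 10 with $Y=\sigma D$, where $\sigma=S^{-C}$ is sufficiently small.

*Condition (i), Construction I.* Write $a_j=a(j-s)$. On the rectangle, $|\arg a_j|\le\sigma$, and $|a_j|$ is within constant factors of $e^{-|j-\mathrm{Re}\,s|/D}$. Each duration multiplying $XB$ or $Q$ has the form $t_j=1/D+a_j$ or $t_j=1/D+2a_j$. Hence
$$|\arg t_j|\le C\sigma\min(1,D|a_j|).$$

Among the indices with $D|a_j|\ge1$, at most $CD$ have $\ln|t_j|$ in any given unit interval. Over all other indices, a geometric series bounds $\sum(\arg t_j)^2$ by $C\sigma^2D$. Applying Lemma 8 to the generators $XB$ and $Q$ therefore gives
$$\ln\|H(s)\|\le S^C\sigma^2D=S^C\sigma Y\le\gamma Y.\tag{6}$$

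*Condition (i), Construction II.* Here $|a'(u)|\le(C/D)e^{-|\mathrm{Re}\,u|/D}$ for $|\mathrm{Im}\,u|\le Y$, and the pauses are at least $1$ on the real axis. Thus
$$|\arg y_{b_j}(j-s)|\le C\sigma e^{-|j-\mathrm{Re}\,s|/D}.$$
The squares of these angles sum to at most $C\sigma^2D$. Since $\|A^{n_0}\|=1$, Lemma 8 again gives (6).

*Conditions (ii) and (iii).* Shifting the index by $p$ gives the exact identity
$$H(s+p)\prod_{j=L-p+1}^{L}M_{b_j}(j-s)=\Big(\prod_{j=-L-p}^{-L-1}M_{b_j}(j-s)\Big)H(s).$$
Every factor in the two short products has $|\mathrm{Re}(j-s)|\ge L-2p$, so its envelope is at most $Ce^{-D}$ in either construction. By Lemma 8, each such factor is within $S^CDe^{-D}$ of $E$. Together with (6), this bounds the left side of (ii) by $S^CDe^{-D+\gamma Y}\le e^{-Y}$. Shifting the index by $1$ proves (iii) in the same way.

Lemma 10 now bounds the distance between the final distributions by
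$$S^{CS}\exp(-D/S^C)+2e^{-D}.$$
Since $D$ exceeds a large fixed power of $S$, the prefactor can be absorbed into the exponent. $\square$

### 4.4 Proof of Theorem 3

It remains to obtain the factor $N$. The analysis in [1] shows that synapses used by only one stimulus are sufficient for counting. Here they are also necessary, because a frequent distractor erases timing information from a shared synapse.

**Lemma 12 (Masking)** *Fix a synapse and two finite activation histories on $[0,t_0]$ with equal totals. Add to both the same realization of a Poisson process of rate $\rho$. Conditioned on this process, the distance between the two final distributions tends to $0$ in expectation as $\rho\to\infty$.*

PROOF: Expanding in $Q$, the transition matrix of either history is
$$\sum_{h\ge0}\int_{0<t_1<\dots<t_h<t_0}A^{n_0}QA^{n_1}\cdots QA^{n_h}\,dt_1\cdots dt_h,$$
where $n_0,\dots,n_h$ count activations in the successive intervals. The $h$th term has norm at most $(t_0\|Q\|)^h/h!$. It therefore suffices to treat a fixed $h$.

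The eigenvalues of $A$ on the unit circle are semisimple, and by Lemma 6 they are $K$th roots of unity. Thus $A^n$ is asymptotically a function of $n\bmod K$. For fixed distinct times, every $n_l\to\infty$ in probability. Up to a vanishing error, the integrand is then a fixed function of the cumulative activation counts modulo $K$ at $t_1,\dots,t_h,t_0$.

At finitely many distinct positive times, these residues become independent and uniform, whichever deterministic history is added. Given the residue at $t_0$, the integrands at two disjoint tuples of times are consequently asymptotically independent. Their limiting conditional means depend only on that residue.

By dominated convergence, the integral differs from a fixed function of the final residue by $o(1)$ in $L^2$. The final residue is the same for both histories. $\square$

Now fix a synaptic memory with success probability at least $2/3$, and fix $N$ stimuli. Choose the target uniformly among them, and give it one of the two histories of Lemma 11. Let the other stimuli occur as independent Poisson processes of rate $\rho$. Every realization satisfies the promise.

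Condition on the tags, the parameters, the identity of the target and the other stimuli's occurrences. The synapses are then independent. So the total variation distance between the two joint final distributions is at most the sum of the distances at individual synapses. There are three kinds of synapse:

- One outside the target's tag contributes $0$.
- One shared by the target and another stimulus contributes $o(1)$ in expectation, by Lemma 12 and dominated convergence over the parameters.
- One belonging to the target alone contributes at most $\Delta$.

A synapse can belong exclusively to at most one stimulus. The expected number of synapses of the third kind is therefore at most $m/N$.

The two histories require opposite answers, so the expected distance is at least $1/3$. Letting $\rho\to\infty$ gives $m\ge N/(3\Delta)$. The two values of $\Delta$ in Lemma 11 give parts (a) and (b). $\square$
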